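\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\pre}{\mathrm{Pre}}
\newcommand{\post}{\mathrm{Post}}
\newcommand{\Forms}{\mathcal{L}}
\newcommand{\Blk}{\mathcal{B}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Good}{\mathit{Good}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\defeq}{\triangleq}
\newcommand{\trans}[1]{\xrightarrow{#1}}
\newcommand{\wtrans}[1]{\overset{#1}{\Longrightarrow}}
\newcommand{\ftrans}[1]{\overset{#1\rangle}{\Longrightarrow}}
\newcommand{\st}{\ .\ }

\title{Tight Complexity Bounds for Checking Parametric Polyhedral Equivalence
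and Inferring its Coherency Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric polyhedral equivalence relates the state spaces of two Petri nets
through a Presburger predicate $E$, starting from two Presburger sets of
markings called coherency constraints. Amat, Dal Zilio and Le Botlan proved that
it is decidable. We determine its complexity, with numbers written in binary.
The problem is EXPSPACE-complete for formulas with any fixed number of
quantifier blocks. It is PSPACE-complete when the number of places (at least
five) and the number of quantified variables are fixed. For arbitrary formulas,
it is polynomial-time equivalent to deciding Presburger arithmetic.

We also show that the coherency constraints need not be supplied. Given the
nets, the predicate $E$, and Presburger sets of initial markings, the existence
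of suitable constraints containing these markings is decidable and
Ackermann-complete. Both results come from a quantitative form of the following
theorem: in a Presburger family of candidates for the reachability set of a net,
the parameters of the exact candidates form an effectively Presburger set.
\end{abstract}

\noindent\textbf{Keywords:} Petri nets, Abstraction techniques, Presburger
arithmetic, Computational complexity

\section{Introduction}

Polyhedral reduction~\cite{counting,fi2022} replaces a Petri net $N_1$ with a
simpler net $N_2$, together with a Presburger predicate $E$ from which the
reachable markings of $N_1$ can be recovered. To certify reduction rules
automatically, Amat, Dal Zilio and Le Botlan~\cite{adl} introduced a
\emph{parametric equivalence}, written $(N_1,C_1)\approxeq_E(N_2,C_2)$, where
the \emph{coherency constraints} $C_1$ and $C_2$ are Presburger sets of
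admissible initial markings. Their main result~\cite[Theorem~6.1]{adl} is that
this equivalence is decidable.

Their proof gives no complexity bound. It tests whether the markings reachable
by silent transitions form a semilinear set~\cite{hauschildt}, and then computes
this set using the flatness theorem of Leroux~\cite{flat}. Guttenberg,
Czerwi\'nski and Lasota~\cite{gcl} have since shown that semilinearity and
several related problems are Ackermann-complete, like reachability
itself~\cite{ls,co,leroux21}. A general semilinearity test therefore cannot lead
to a primitive recursive algorithm. The method also expects the user to find
$C_1$ and $C_2$, which play the part of inductive invariants. When a rule is
rejected, one does not learn whether other constraints would have worked.

We settle both questions. Table~\ref{tab:results} lists our results. The first
three lines give the complexity of the problem studied in~\cite{adl}. In
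particular, for arbitrary formulas, the nets add nothing to the cost of
Presburger arithmetic. The fourth line extends decidability to rules whose
constraints are unknown. The last line shows that these results depend on having
an abstraction in both directions.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Problem & Restriction & Result\\
\midrule
Checking $\approxeq_E$ & fixed numbers of places ($\geq5$) and variables & PSPACE-complete\\
Checking $\approxeq_E$ & fixed number of quantifier blocks & EXPSPACE-complete\\
Checking $\approxeq_E$ & none & same as Presburger arithmetic\\
Existence of $C_1,C_2$ & nets, $E$ and initial markings given & Ackermann-complete\\
Checking $\preceq_E$ & even for quantifier-free formulas & undecidable\\
\bottomrule
\end{tabular}
\caption{Summary of Theorems~\ref{th:main} and~\ref{th:inference} and
Proposition~\ref{prop:oneway}. Numbers are in binary.}
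\label{tab:results}
\end{table}

\subsubsection*{Description of our approach}

The hard part of checking a rule is an \emph{exactness} question: is a given
Presburger set $Y$ equal to the set $R(N,X)$ of markings reachable from $X$?
Each inclusion alone is as hard as reachability, as one sees by taking for $Y$ a
singleton or its complement. If this singleton is a parameter, the parameters
satisfying one inclusion need not form a semilinear set~\cite{hp}. Equality
behaves much better. We prove that it is a Presburger condition on the
parameters, and that it can be tested in exponential space when the number of
quantifier blocks is fixed (Theorem~\ref{th:exact}).

The reason is that $Y$ may be assumed to be inductive. After reversing the net,
we have sets $A\subseteq B$, with $B$ closed under predecessors, and we ask
whether \emph{some} marking of $B$ fails to reach $A$. We are free to choose
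this marking. We move to a region where every behavior that is still possible
within $B$ can be repeated forever. Such a region is described by a finite
graph, and the failure to reach $A$ persists along a ray of markings. Far along
the ray, reachability is governed by a lattice condition and a coverability
condition, and both have small descriptions.

Our tools are adapted from earlier work. The finite graphs are variants of the
unfoldings used by Leroux for mutual reachability~\cite{reversible,compiling},
which build on the technique of Rackoff~\cite{rackoff}. The idea of pumping at
both ends of a run goes back to the decision procedures for
reachability~\cite{kosaraju}. Our witnesses are close in purpose to the
non-reachability cores of Jan\v{c}ar and Leroux~\cite{homespace}, whose
construction is Ackermannian. The new ingredient is a notion of witness that
uses the closure property of $B$ and has a small description, uniformly in the
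parameters.

\subsubsection*{Outline and contributions}

Section~\ref{sec:prelim} fixes notation and gives the bounds we need on
Presburger formulas. In Sect.~\ref{sec:core} we rearrange the core requirements
of~\cite{adl} so as to isolate the exactness question. Section~\ref{sec:unfold}
proves three lemmas on unfoldings. Our main technical contribution is in
Sect.~\ref{sec:witness}, where we define witnesses and prove that they are
sound, complete and small. We derive the complexity of checking in
Sect.~\ref{sec:complexity}, and solve the inference problem in
Sect.~\ref{sec:inference}.

\section{Petri nets and parametric equivalence}
\label{sec:prelim}

Throughout, $\|\cdot\|$ is the maximum norm, and the \emph{bit size} of a vector
is that of its norm. All numbers in an input are written in binary.

\subsection{Petri nets}

A net $N=(P,T,\pre,\post)$ has finite sets $P$ of places and $T$ of transitions,
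with $\pre(t),\post(t)\in\Nat^P$ for each $t\in T$. Markings are vectors of
$\Nat^P$. The \emph{displacement} of $t$ is $\Delta(t)\defeq\post(t)-\pre(t)$,
and $\Delta$ extends additively to sequences. There is a \emph{step}
$x\trans{t}x'$ when $x\geq\pre(t)$ and $x'=x+\Delta(t)$. A \emph{run} is a
finite sequence of consecutive steps, and $x\to^*x'$ means that some run leads
from $x$ to $x'$. Adding a nonnegative vector to all the markings of a run gives
another run. We write $R(N,X)$ for the set of markings reachable from a marking,
or a set of markings, $X$.

Each transition has a label in $\Sigma\cup\{\tau\}$, and is \emph{silent} if
this label is $\tau$. For $\sigma\in\Sigma^*$, we write $x\wtrans{\sigma}x'$
when some run from $x$ to $x'$ has $\sigma$ as its sequence of non-silent
labels. We write $x\ftrans{\sigma}x'$ if, in addition, the run does not end with
a silent step. Thus $x\ftrans{\epsilon}x'$ means $x=x'$. The set of markings
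reachable from $X$ by silent steps only is $R_\tau(N,X)$.

\subsection{Parametric equivalence}

Consider two nets $N_1,N_2$, a set of markings $C_i$ for each of them, and a
relation $E(x,y)$ between markings $x$ of $N_1$ and $y$ of $N_2$. If the nets
share places, we assume that $E$ includes the corresponding equalities. The
following definition gathers Definitions~3.1--3.3 of~\cite{adl}.

\begin{definition}[Parametric $E$-Equivalence]
\label{def:equiv}
The pair $(N_i,C_i)$ is \emph{coherent} if, whenever $x\in C_i$ and
$x\wtrans{\sigma}x'$, some $x''\in C_i$ satisfies
$x\ftrans{\sigma}x''\wtrans{\epsilon}x'$. We write
$(N_1,C_1)\preceq_E(N_2,C_2)$ if both pairs are coherent and:
\begin{description}
\item[(S1)] each $x\in C_1$ satisfies $E(x,y)$ for some $y\in C_2$;
\item[(S2)] $E(x,y)$ and $x\wtrans{\epsilon}x'$ imply $E(x',y)$;
\item[(S3)] if $x\in C_1$, $y\in C_2$, $E(x,y)$, $x\wtrans{\sigma}x'$ and
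$E(x',y')$, then $y\wtrans{\sigma}y'$.
\end{description}
We write $(N_1,C_1)\approxeq_E(N_2,C_2)$ if these conditions also hold with the
roles of the two nets exchanged.
\end{definition}

The definition makes sense for arbitrary sets. In decision problems, $C_1$,
$C_2$ and $E$ are given by Presburger formulas, and coherence is part of what
must be checked.

\subsection{Presburger formulas and their formats}

Formulas are in prenex form, with variables ranging over $\Nat$. Atoms have the
form $\ell(x)\geq c$ or $\ell(x)\equiv c\pmod e$, where $\ell$ is a linear form
with integer coefficients. We measure a set by the atoms needed to define it,
ignoring the size of the Boolean combination.

\begin{definition}[Format]
A \emph{format} on $\Nat^d$ is a triple $(\Forms,H,\mu)$. Here $\Forms$ is a
finite set of integer linear forms that contains the coordinates and is closed
under negation, and $H,\mu$ are positive integers. Two points $x,x'$ are
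\emph{alike} if $x\equiv x'\pmod\mu$ and, for each $\ell\in\Forms$, the values
$\ell(x)$ and $\ell(x')$ are equal, or both above $H$, or both below $-H$. A set
\emph{has} this format if it is a union of classes of alike points.

The format has \emph{size} $(k,g,h)$, with $1\leq g\leq h$, if $|\Forms|\leq k$,
the coefficients of the forms have at most $g$ bits, and $H,\mu$ have at most
$h$ bits.
\end{definition}

The sets with this format are the Boolean combinations of congruences modulo
$\mu$ and of atoms $\ell(x)\geq c$ with $\ell\in\Forms$ and $|c|\leq H$. Note
that $k\geq 2d$. The next lemma is a form of the block elimination results
of~\cite{weispfenning,hkmmz}. We include a proof because we need to follow the
three parameters separately.

\begin{lemma}[Projection]
\label{lem:proj}
Let $X\subseteq\Nat^d\times\Nat^j$, with $j\geq1$, have a format of size
$(k,g,h)$.
\begin{enumerate}
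\item The projection of $X$ on $\Nat^d$ has a format of size
$(k^{O(j)},O(j^2g),k^{O(j)}h)$, computable from that of $X$ in time
$(k^jh)^{O(1)}$.
\item If $(x,y)\in X$ for some $y$, then this holds for some $y$ whose bit size
exceeds that of $x$ by at most $O((d+j)^2h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the proximity theorem of~\cite{cgst}. It states that, if a polyhedron of
$\mathbb{R}^j$ contains an integer point and has an integer constraint matrix
with minors at most $D$ in absolute value, then each of its points is within
distance $jD$ of one of its integer points.

Fix $(x,y)\in X$. Let $\Pi$ be the polyhedron of real vectors $y'$ such that,
for all $\ell\in\Forms$, we have $\ell(x,y')=\ell(x,y)$ if $|\ell(x,y)|\leq H$,
and $\ell(x,y')\geq H+1$ if $\ell(x,y)>H$. It contains $y$ and lies in the
nonnegative orthant, so it has a vertex $y^*$. This vertex solves a system
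$Q'x+Qy^*=c$, where the rows of $(Q'\ Q)$ are $j$ forms of $\Forms$, the matrix
$Q$ is invertible, and $\|c\|\leq H+1$.

Apply the proximity theorem to $\{u\mid y+\mu u\in\Pi\}$. We obtain
$y'\in\Pi\cap(y+\mu\Int^j)$ within distance $\mu j\,j!\,2^{gj}$ of $y^*$. The
points $(x,y')$ and $(x,y)$ are alike, so $(x,y')\in X$. With
$\delta\defeq|\det Q|$, we can write
\[
 y'=f(x)\defeq(e-\delta Q^{-1}Q'x)/\delta ,
\]
where $e$ is an integer vector of bit size $O(j^2h)$. This proves the second
item.

It also shows that the projection is the union, over all such $Q,Q',e$, of the
sets $\{x\mid f(x)\in\Nat^j,\ (x,f(x))\in X\}$. Each is a Boolean combination of
congruences modulo $\delta\mu$ and of inequalities on the forms
$x\mapsto\delta\,\ell(x,-Q^{-1}Q'x)$, with constants of bit size $O(j^2h)$.
There are at most $k^{j+1}$ such forms, and their coefficients are, up to sign,
determinants of order $j+1$ with entries of at most $g$ bits. We add the
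coordinates and their negations, and take as modulus the product of $\mu$ and of
the at most $k^j$ values of $\delta$.
\end{proof}

We study inputs of length $n$ in three \emph{regimes}. In each, we call a
quantity \emph{moderate} if it satisfies the indicated bound.
\begin{description}
\item[(F)] The numbers of places and of variables are bounded by a constant.
Moderate means $n^{O(1)}$.
\item[(B)] The number of quantifier blocks is bounded by a constant. Moderate
means $2^{n^{O(1)}}$.
\item[(U)] There is no restriction. Moderate means $2^{2^{n^{O(1)}}}$.
\end{description}
Regime (B) covers quantifier-free formulas, and also semilinear sets given by
bases and periods. The \emph{class of the regime} is PSPACE for (F) and EXPSPACE
for (B). For (U), it is the class
$\mathrm{STA}(*,2^{2^{n^{O(1)}}},n^{O(1)})$ of problems solved by alternating
machines in moderate time with polynomially many alternations. By Berman's
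theorem~\cite{berman} and padding, the truth of Presburger sentences is complete
for this class under polynomial-time reductions.

\begin{corollary}[Evaluating Formulas]
\label{cor:eval}
In each regime, a format for a given formula can be computed in moderate time.
Its parameters $k,g,h$ are moderate, and $g\leq2^{O(n)}$ even in regime (U). At
a point of moderate bit size, the formula can be evaluated within the resources
of the class of the regime.
\end{corollary}

\begin{proof}
The quantifier-free part has a format with $k,g,h=O(n)$, and complementation
preserves formats. Apply Lemma~\ref{lem:proj}(1) to each block. This gives the
bounds in (F) and (B) directly. In (U), a block of $j$ variables multiplies both
$\log k$ and $g$ by $O(j^2)$, so they remain $2^{O(n)}$, and then
$h\leq2^{2^{O(n)}}$. By Lemma~\ref{lem:proj}(2), the quantifiers can be
restricted, from the outermost to the innermost, to numbers of moderate bit
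size. We evaluate the restricted formula by exhaustive search in (F) and (B),
and by alternation in (U).
\end{proof}

\section{Core requirements}
\label{sec:core}

This section follows Sects.~4 and~5 of~\cite{adl}, with one change. We do not
compute the silent reachability relation. We write down the only value it can
have in a valid rule, and make its correctness a separate requirement.

\begin{lemma}[One Label Suffices~\cite{adl}]
\label{lem:one}
In Definition~\ref{def:equiv}, it is enough to require coherence for runs
$x\ftrans{a}x'$ with $a\in\Sigma$, and (S3) for $|\sigma|\leq1$.
\end{lemma}

\begin{proof}
We use induction on $\sigma$. Coherence is trivial for $\sigma=\epsilon$. Let
$x\in C_1$ and $x\wtrans{\sigma}u\trans{t}u'\wtrans{\epsilon}x'$, with $t$
labeled by $a$. By induction, some $c\in C_1$ satisfies
$x\ftrans{\sigma}c\wtrans{\epsilon}u$. Coherence for $c\ftrans{a}u'$ gives
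$c'\in C_1$ with $x\ftrans{\sigma a}c'\wtrans{\epsilon}x'$. The same argument
applies to $N_2$.

For (S3), let $y,y'$ be as in that condition, and use (S1) to choose $z\in C_2$
with $E(c,z)$. Induction gives $y\wtrans{\sigma}z$, and the one-label case,
applied to $c\wtrans{a}x'$, gives $z\wtrans{a}y'$.
\end{proof}

For $a\in\Sigma\cup\{\tau\}$, let $\mathrm{T}_i^a(x,x')$ be the quantifier-free
formula stating that a step of $N_i$ labeled by $a$ leads from $x$ to $x'$. Put
\[
 D_1(x,x')\defeq\exists y\st C_2(y)\land E(x,y)\land E(x',y),
\]
and define $D_2$ symmetrically. Let $\hat{\mathrm{T}}_i^\epsilon\defeq D_i$ and,
for $a\in\Sigma$,
\begin{align*}
 \acute{\mathrm{T}}_i^a(x,x')&\defeq\exists z\st D_i(x,z)\land\mathrm{T}_i^a(z,x'),\\
 \hat{\mathrm{T}}_i^a(x,x')&\defeq\exists z\st\acute{\mathrm{T}}_i^a(x,z)\land C_i(z)\land D_i(z,x').
\end{align*}
The requirements are listed below. Free variables are universally quantified,
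and $a$ ranges over $\Sigma$ in (Core~0) and over $\Sigma\cup\{\epsilon\}$ in
(Core~3).
\begin{align}
 C_1(x)&\implies R_\tau(N_1,x)=\{x'\mid D_1(x,x')\}\tag{Exact}\\
 C_1(x)\land\acute{\mathrm{T}}_1^a(x,x')&\implies\hat{\mathrm{T}}_1^a(x,x')\tag{Core 0}\\
 C_1(x)&\implies\exists y\st C_2(y)\land E(x,y)\tag{Core 1}\\
 E(x,y)\land\mathrm{T}_1^\tau(x,x')&\implies E(x',y)\tag{Core 2}
\end{align}
\begin{equation}
 C_1(x)\land C_2(y)\land E(x,y)\land\hat{\mathrm{T}}_1^a(x,x')\land E(x',y')
 \implies\hat{\mathrm{T}}_2^a(y,y')\tag{Core 3}
\end{equation}

\begin{proposition}[Reduction to Exactness]
\label{prop:core}
We have $(N_1,C_1)\approxeq_E(N_2,C_2)$ if and only if (Exact) and
(Core~0)--(Core~3) hold in both directions.
\end{proposition}

\begin{proof}
Assume the equivalence and let $x\in C_1$. By (S1) and (S2), every
$x'\in R_\tau(N_1,x)$ satisfies $D_1(x,x')$. Conversely, if $y$ establishes
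$D_1(x,x')$, then (S3) from $N_2$ to $N_1$, applied to $y\wtrans{\epsilon}y$,
gives $x\wtrans{\epsilon}x'$. So (Exact) is necessary.

Now assume (Exact) in both directions. For $x\in C_i$, the formula
$\acute{\mathrm{T}}_i^a(x,x')$ means $x\ftrans{a}x'$. Hence (Core~0) expresses
one-label coherence. For a coherent net and $x\in C_i$, the formula
$\hat{\mathrm{T}}_i^a(x,x')$ means $x\wtrans{a}x'$, so (Core~3) expresses (S3)
for $|\sigma|\leq1$. Finally, (Core~1) and (Core~2) are equivalent to (S1) and
(S2). We conclude by Lemma~\ref{lem:one}.
\end{proof}

\section{Unfoldings and short runs}
\label{sec:unfold}

In this section and the next, we fix a net $N$ with places $P=\{1,\dots,d\}$,
where $d\geq1$, and a format $(\Forms,H,\mu)$ of size $(k,g,h)$ on $\Nat^d$.
Labels play no role. Let $M\geq2$ be the least integer that bounds $d$, $|T|$,
the arc weights, and the absolute values of the coefficients in $\Forms$. We use
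the thresholds
\[
 b_0\defeq M,\qquad b_{j+1}\defeq b_j^{20d^2},\qquad\beta\defeq b_{d+1}.
\]
When a set $I\subseteq P$ is understood, we put $b\defeq b_{|I|}$,
$\lambda\defeq b^{11d^2}$ and $\theta\defeq b^{16d^2}$. Observe that
\begin{equation}
\label{eq:gap}
 b_j\geq\theta+2Mb_{j-1}^d\qquad\text{for }|I|<j\leq d+1.
\end{equation}
The \emph{$I$-graph} has vertex set $\{0,\dots,b-1\}^I$. It has an edge
$(p,t,p')$ between two vertices whenever $p\geq\pre(t)|_I$ and
$p'=p+\Delta(t)|_I$. There are at most $b^d$ vertices and $b^{d+1}$ edges.

\begin{definition}[Unfolding]
An \emph{unfolding} $G$ consists of a set $I\subseteq P$, a strongly connected
subgraph of the $I$-graph, and a vertex $q$ of this subgraph. We use the
following terms.
\begin{itemize}
\item A \emph{$G$-run} is a run of $N$ whose restriction to $I$ is a path of $G$.
\item A \emph{loop} is a path of $G$ from $q$ to $q$. The displacements of loops
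generate a subgroup $L_G$ of $\Int^d$, whose elements vanish on $I$.
\item A \emph{tour} is a loop that uses every edge of $G$. A \emph{direction} is
a nonnegative vector that is the displacement of a tour. It is \emph{short} if
the tour can be chosen of length at most $\lambda$.
\item A marking $z$ is \emph{large} if $z|_I=q$ and $z(i)\geq\theta$ for all
$i\notin I$.
\end{itemize}
\end{definition}

We allow a single vertex with no edge, in which case the empty path is a tour.
We write $\Psi(\pi)$ for the vector that counts the occurrences of each edge in
a path $\pi$. A \emph{circulation} is an integer weighting of the edges with
equal incoming and outgoing weight at each vertex. A nonnegative circulation is
a sum of simple cycles. By Euler's theorem, a circulation that is positive on
every edge equals $\Psi(\varrho)$ for some tour $\varrho$.

We also use the Steinitz lemma~\cite{steinitz}: vectors of $\mathbb{R}^d$ that
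have norm at most $D$ and sum zero can be ordered so that every partial sum has
norm at most $dD$.

\subsection{Shortening tours}

Two vectors are \emph{similar} if each form of $\Forms$ has the same sign
(positive, zero or negative) on both. The counting step in the next proof is
that of Eisenbrand and Weismantel~\cite{ew}.

\begin{lemma}[Short Directions]
\label{lem:tour}
Every direction $w$ of an unfolding is similar to a short direction of this
unfolding.
\end{lemma}

\begin{proof}
Consider the cone defined by the inequalities $\ell\geq0$, for those
$\ell\in\Forms$ with $\ell(w)\geq0$. It contains $w$ and lies in the nonnegative
orthant. By Cramer's rule, its extreme rays have integer generators of norm at
most $(d-1)!M^{d-1}\leq b^{2d-2}$. By Carath\'eodory's theorem,
$w=\sum_j\alpha_ja_j$ for at most $d$ such generators $a_j$ and positive
rationals $\alpha_j$. Every combination of these $a_j$ with positive
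coefficients is similar to $w$, because $\Forms$ is closed under negation.

Let $\varrho$ be a tour with displacement $w$. By concatenating one loop through
each edge, we also get a tour $\varrho_0$ of length at most
$2b^d\cdot b^{d+1}\leq b^{2d+2}$. Take $n\geq1$ such that all $n\alpha_j$ are
integers and $n\Psi(\varrho)\geq\Psi(\varrho_0)$, and decompose
$n\Psi(\varrho)-\Psi(\varrho_0)$ into simple cycles. This shows that there is a
finite multiset $U$ with
\[
 u_0+\sum_{u\in U}u=0,\qquad\text{where }u_0\defeq\Delta(\varrho_0)-\sum_ja_j,
\]
in which each vector is either the displacement of a simple cycle or some
$-a_j$. Choose such a $U$ of least cardinality.

The vector $u_0$ and the vectors of $U$ have norm at most $D\defeq b^{2d+4}$.
Order them by the Steinitz lemma. The sums of the proper prefixes are pairwise
distinct. Otherwise the family would split into two nonempty parts of sum zero,
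and we could discard the part without $u_0$. Hence
$|U|\leq(2dD+1)^d\leq b^{9d^2}$.

Adding the cycles of $U$ to $\Psi(\varrho_0)$ gives a tour of length at most
$b^{2d+2}+b^db^{9d^2}\leq\lambda$. Its displacement is a combination of the
$a_j$ with positive coefficients.
\end{proof}

\subsection{Connecting large markings}

The next lemma is a variant of~\cite[Lemma~11]{compiling}. Our unfoldings need
not be reversible, so the target is only reached up to a drift along a
direction.

\begin{lemma}[Connection]
\label{lem:connect}
Let $r$ be a short direction of $G$, and let $z,z'$ be large markings with
$z'-z\in L_G$. Then $z\to^*z'+nr$ for all sufficiently large $n$.
\end{lemma}

\begin{proof}
Put $s\defeq b^d$. For each vertex $p$, fix simple paths $\alpha_p$ from $q$ to
$p$ and $\gamma_p$ from $p$ to $q$. The displacement of a loop is the sum, over
its edges $e=(p,t,p')$, of
$\Delta(\alpha_pe\gamma_{p'})-\Delta(\alpha_{p'}\gamma_{p'})$. Thus $L_G$ is
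generated by the displacements of the loops $c$ of length at most $2s$.

Let $\varrho$ be a tour of length at most $\lambda$ with displacement $r$. For
each such loop $c$, the circulation $(2s+1)\Psi(\varrho)-\Psi(c)$ is positive.
So, for both $u=\Delta(c)$ and $u=-\Delta(c)$, there is a loop of length at most
$(2s+1)\lambda$ whose displacement lies in $u+\Nat r$.

Write $z'-z=u_1+\dots+u_m$ as a sum of such vectors, which have norm at most
$2sM$. If $m>0$, order them by applying the Steinitz lemma to the vectors
$u_j-(z'-z)/m$. Each point $z_j\defeq z+u_1+\dots+u_j$ is then within distance
$4dsM$ of the segment between $z$ and $z'$. It equals $q$ on $I$, and its other
coordinates are at least
\[
 \theta-4dsM\geq(2s+1)\lambda M .
\]
Therefore every loop of length at most $(2s+1)\lambda$ can be fired from every
marking of $z_j+\Nat r$. Firing the loops associated with $u_1,\dots,u_m$ leads
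from $z$ to some $z'+n_0r$. From there, $\varrho$ can be fired any number of
times.
\end{proof}

\subsection{Reaching large markings}

Given $I$, we say that a run is \emph{saturated} if, for every $J$ with
$I\subsetneq J\subseteq P$, it visits a marking with at least $b_{|J|}$ tokens
in some place of $J$. The following proof is Rackoff's induction~\cite{rackoff}.
Case (b) corresponds to the extractor argument of~\cite{reversible,compiling}.

\begin{lemma}[Short Runs]
\label{lem:rackoff}
Consider a $G$-run from $x$ to $y$.
\begin{enumerate}
\item[(a)] If $y$ is large, some $G$-run of length at most $2b_d^d$ leads from
$x$ to a large marking. If $x$ is large, some $G$-run of length at most $2b_d^d$
leads from a large marking to $y$.
\item[(b)] If the run is a concatenation of $d$ saturated runs, then both
conclusions of (a) hold.
\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to construct the run from $x$. The run to $y$ is obtained by
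exchanging $\pre$ and $\post$ and reversing $G$.

We prove the following claim by induction on $J\supseteq I$. Suppose that a
$G$-run from a marking $x$ ends in a large marking, or contains $|J\setminus I|$
consecutive saturated factors. Then $G$ has a path from $x|_I$ to $q$, of length
at most $2b_{|J|}^d$, that can be fired from $x$ when the places outside $J$ are
ignored, and that leaves at least $\theta$ tokens in each place of
$J\setminus I$. The lemma is the case $J=P$.

For $J=I$, take a simple path. Now let $J\neq I$. If the run stays below
$b_{|J|}$ on $J$, it has no saturated factor, so it ends in a large marking.
Deleting the portions between markings that agree on $J$ gives the required
path.

Otherwise, let $x'$ be the first marking with $x'(i)\geq b_{|J|}$ for some
$i\in J$. Necessarily $i\notin I$. The same deletions shorten the prefix up to
$x'$ to at most $b_{|J|}^d$ steps, without changing its effect or its
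fireability on $J$. The suffix from $x'$ satisfies the hypothesis for
$J\setminus\{i\}$, since $x'$ occurs no later than the end of the first
saturated factor, if there is one. Append the path given by induction.
By~\eqref{eq:gap}, place $i$ does not block this path and keeps at least
$\theta$ tokens. The total length is at most
$b_{|J|}^d+2b_{|J|-1}^d\leq2b_{|J|}^d$.
\end{proof}

\section{Witnesses of inexactness}
\label{sec:witness}

We now also fix sets $A\subseteq B\subseteq\Nat^d$ of format $(\Forms,H,\mu)$.
We assume that $B$ is \emph{backward closed}: if $x\trans{t}y$ and $y\in B$,
then $x\in B$. So any run that ends in $B$ lies entirely in $B$. Our aim is to
detect the existence of a marking of $B$ that cannot reach $A$.

\begin{definition}[Witness]
\label{def:witness}
Let $G$ be an unfolding.
\begin{itemize}
\item A marking $y$ is an \emph{exit} if $y\in A$, or if there is a step
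$y\trans{t}y'$ with $y'\in B$ such that $(y|_I,t,y'|_I)$ is not an edge of $G$.
\item A marking $y$ is \emph{far along} a direction $r$ if $\ell(y)>H+dM^2$ for
all $\ell\in\Forms$ with $\ell(r)>0$. It is \emph{far} if it is far along some
direction of $G$.
\item We write $x\leadsto y$ if there is a $G$-run to $y$ from a large marking
in $x+L_G$.
\end{itemize}
A \emph{witness} for $G$ is a large and far marking $x\in B$ such that no far
exit $y$ satisfies $x\leadsto y$.
\end{definition}

Being far along $r$ depends only on the similarity class of $r$. By
Lemma~\ref{lem:tour}, a far marking is therefore far along a short direction.

\begin{lemma}[Rays]
\label{lem:ray}
Let $y$ be far along a direction $r$, and let $n\in\Nat$. If $y\in B$, then
$y+n\mu r\in B$. If $y$ is an exit, then so is $y+n\mu r$.
\end{lemma}

\begin{proof}
The markings $y$ and $y+n\mu r$ are alike. Each step $y\trans{t}y'$ gives a step
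$y+n\mu r\trans{t}y'+n\mu r$ with the same restriction to $I$. The targets of
these two steps are also alike, since $|\ell(\Delta(t))|\leq dM^2$ for all
$\ell\in\Forms$.
\end{proof}

\subsection{Soundness}

\begin{theorem}[Soundness]
\label{th:sound}
If $x$ is a witness for an unfolding $G$, then some marking of $B\cap(x+L_G)$
cannot reach $A$.
\end{theorem}

\begin{proof}
Let $x$ be far along $r$, the displacement of a tour $\varrho$. The markings
$x_n\defeq x+n\mu r$ are large and belong to $B\cap(x+L_G)$. Suppose that each
of them has a run to $A$. This run lies in $B$, so its longest prefix that is a
$G$-run ends in an exit $y_n$. We have $x\leadsto y_n$. Let $\pi_n$ be the
corresponding path of $G$.

Using Dickson's lemma, pass to an infinite subsequence along which $y_n|_I$ is
constant, $\Psi(\pi_n)$ is nondecreasing, and each sequence $\ell(y_n)$, for
$\ell\in\Forms$, is constant or strictly monotone. Take two indices $n<n'$ in
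it. The weighting
\[
 (n'-n)\mu\,\Psi(\varrho)+\Psi(\pi_{n'})-\Psi(\pi_n)
\]
is a positive circulation, since $\pi_n$ and $\pi_{n'}$ have the same endpoints.
Its displacement is $r'\defeq y_{n'}-y_n$. No coordinate can decrease forever,
so $r'\geq0$, and $r'$ is a direction.

If $\ell(r')>0$, then $\ell(y_j)$ tends to infinity along the subsequence. Hence
some $y_j$ is far along $r'$. This contradicts the assumption that $x$ is a
witness.
\end{proof}

\subsection{Completeness}

An arbitrary unfolding is too big to be stored in exponential space, so we
restrict ourselves to a family with short names. Take $I\subseteq P$, a vertex
$q$ of the $I$-graph, and $v\in\Nat^d$ with $\|v\|\leq\beta$. The
\emph{canonical unfolding} $G(I,q,v)$ is the union of $q$ and of all the paths
from $q$ to $q$, in the $I$-graph, that have length at most $\lambda$ and
displacement $v$.

\begin{theorem}[Completeness]
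\label{th:complete}
If a marking $x^*\in B$ cannot reach $A$, then some canonical unfolding has a
witness $x$ such that $x-x^*$ is an integer combination of the vectors
$\Delta(t)$, $t\in T$.
\end{theorem}

\begin{proof}
We proceed in three steps.

\smallskip
\noindent\textbf{A recurrent region.} Let $\bar y$ be the marking obtained from
$y$ by truncating every coordinate at $\beta$. For $x\in B$, let $\Theta(x)$ be
the finite set made of the vectors $\bar y$ for $y\in R(N,x)\cap B$, and of the
triples $(\bar y,t,\bar y')$ for steps $y\trans{t}y'$ between markings of
$R(N,x)\cap B$. This set can only shrink along a run.

Choose $x_0\in R(N,x^*)\cap B$ with $\Theta(x_0)$ minimal, and put
$Z\defeq R(N,x_0)\cap B$. Then $\Theta(x)=\Theta(x_0)$ for all $x\in Z$.
Starting from any marking of $Z$, we can therefore visit the elements of
$\Theta(x_0)$ one after the other. This gives a run inside $Z$ in whose
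truncation all of them occur. We call such a run a \emph{round}; it may be empty
if no step stays in $Z$. Fix an infinite sequence of rounds
$x_0\to^*x_1\to^*\cdots$.

Let $I$ be maximal among the sets such that all markings of $Z$ are below
$b_{|I|}$ on $I$. Such sets exist, since the empty set qualifies. By maximality,
and because $b_d\leq\beta$, every round is saturated.

\smallskip
\noindent\textbf{The unfolding.} Take an infinite subsequence of $(x_n)$ along
which $x_n|_I$ has a constant value $q$, the residue of $x_n$ modulo $\mu$ is
constant, and each $\ell(x_n)$ is constant or strictly monotone. Choose in it a
marking $u$ with $\ell(u)>H$ for all the increasing forms $\ell$, and a marking
$u'$ at least $d$ rounds later. Then $w\defeq u'-u$ is nonnegative, and the
markings $u+jw$, for $j\in\Nat$, are all alike. Hence
\begin{equation}
\label{eq:inB}
 u+\Nat w\subseteq B .
\end{equation}

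Restrict the run from $u$ to $u'$ to $I$. The vertices and edges it visits form
an unfolding $G_0$, based at $q$, of which $w$ is a direction. By
Lemma~\ref{lem:tour}, $G_0$ has a short direction $v$ similar to $w$, and
$\|v\|\leq M\lambda\leq\beta$. Let $G\defeq G(I,q,v)$. This unfolding contains
$G_0$. Concatenating the paths that define $G$ gives a tour whose displacement
is a positive multiple of $v$. So $G$ has a direction similar to $w$.

We claim that \emph{no exit of $G$ is reachable from $u$}. Let $u\to^*y$. Then
$y\notin A$, because $x^*\to^*y$. If $y\trans{t}y'$ with $y'\in B$, then both
markings are in $Z$, so $(\bar y,t,\bar y')$ occurs in every round. Truncation
does not affect the coordinates in $I$ of markings of $Z$. Thus $(y|_I,t,y'|_I)$
is an edge of $G_0$, which proves the claim.

\smallskip
\noindent\textbf{The witness.} By Lemma~\ref{lem:rackoff}(b), there are large
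markings $z^+,z^-$ and $G$-runs $u\to^*z^+$ and $z^-\to^*u'$. Since $w\in L_G$,
both $z^+$ and $z^-$ lie in $u+L_G$. Put $x\defeq z^-+jw$. This marking is
large, and it is far if we take $j$ large enough. It reaches $u+(j+1)w$, so it
belongs to $B$ by~\eqref{eq:inB} and backward closure. Moreover $x\in u+L_G$, so
$x-x^*$ has the required form.

Suppose that $x\leadsto y$ for a far exit $y$. There is then a large marking
$z\in x+L_G=z^++L_G$ with $z\to^*y$, and $y$ is far along a short direction $r$
of $G$. For large $n$, Lemma~\ref{lem:connect} gives
\[
 u\to^*z^+\to^*z+n\mu r\to^*y+n\mu r .
\]
The last marking is an exit by Lemma~\ref{lem:ray}, which contradicts the claim.
So $x$ is a witness.
\end{proof}

\subsection{Presburger encoding of witnesses}

Let $\Gamma_G(x,y)$ be the statement: $x$ is a large and far marking of $B$, and
$y$ is not a far exit with $x\leadsto y$. The witnesses for $G$ are the
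solutions of $\forall y\st\Gamma_G(x,y)$. Let $\nu$ be the size of $N$ plus
$\log\beta$.

\begin{lemma}[Encoding]
\label{lem:encode}
Let $G=G(I,q,v)$ be a canonical unfolding.
\begin{enumerate}
\item The relation $\Gamma_G$ has a format of size $(3k,h',h')$, where
$h'=O(h+d\log\beta)$. A formula for it can be built in elementary time from $N$,
the format $(\Forms,H,\mu)$, and formulas for $A$ and $B$.
\item Suppose we are given markings $x,y$ of bit size at most $\kappa$, and the
truth values of $x\in B$, of $y\in A$, and of $y+\Delta(t)\in B$ for all
$t\in T$. Then $\Gamma_G(x,y)$ can be evaluated in space
$(\nu+k+h+\kappa)^{O(1)}$ and time $2^{\nu^{O(1)}}(k+h+\kappa)^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe $\Gamma_G$ using four finite sets, whose elements have $\nu^{O(1)}$
bits. Membership in each set is tested by guessing a path one edge at a time,
while storing its current vertex or marking, its length and its displacement. By
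Savitch's theorem, each test takes deterministic space $\nu^{O(1)}$.

\smallskip
\noindent\textbf{Edges.} The first set is the edge set of $G$. Its test follows
the definition of $G(I,q,v)$, and is used as a subroutine in the other tests.
Given this set, being an exit is a Boolean combination of the conditions
$y\in A$ and $y+\Delta(t)\in B$, and of comparisons of coordinates with
constants at most $\beta$.

\smallskip
\noindent\textbf{Directions.} Consider the loops of length at most
$b^{d+1}\lambda$ that contain the list of all edges of $G$, in lexicographic
order, as a subsequence. This property can be checked on the fly, by remembering
the next edge required. The second set consists of the nonnegative displacements
of these loops. All its elements are directions. It contains a positive multiple
of each short direction, obtained by repeating the tour $b^{d+1}$ times. Hence a
marking is far exactly when it is far along a vector of this set. This is a
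Boolean combination of atoms $\ell(y)>H+dM^2$.

\smallskip
\noindent\textbf{The lattice.} The third set consists of the displacements of
loops of length at most $2b^d$. They have norm at most $\beta$, and they
generate $L_G$ by the proof of Lemma~\ref{lem:connect}. Choose a maximal
independent family among them, and let $\delta\leq d!\beta^d$ be the absolute
value of one of its nonzero maximal minors, with $\delta=1$ if $L_G=\{0\}$. By
Cramer's rule, the rational span $V$ of $L_G$ is defined by at most $d$
equations with coefficients bounded by $d!\beta^d$, and
$\delta(V\cap\Int^d)\subseteq L_G$. So membership in $L_G$ is determined by
these equations and by residues modulo $\delta$.

To test membership, enumerate the third set, and keep a vector only if it lies
outside the group generated by those already kept. Each kept vector either
raises the rank, or at least halves the index of this group in the set of
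integer points of its span. This index is at most $d!\beta^d$, so only
$\nu^{O(1)}$ vectors are kept. Membership in the group they generate is a system
of linear equations over $\Int$, which is solvable in polynomial time.

\smallskip
\noindent\textbf{Short runs.} The fourth set consists of the pairs $(z,e)$ such
that $z$ is large, $\|z\|\leq\beta$, and some $G$-run of length at most $2b_d^d$
leads from $z$ to $z+e$. We have $x\leadsto y$ if and only if one of these pairs
satisfies
\begin{equation}
\label{eq:lead}
 y-e\geq z,\qquad(y-e)|_I=q,\qquad y-e-x\in L_G .
\end{equation}
The ``if'' part follows by adding $y-e-z$ to the run. Conversely, if
$x\leadsto y$, Lemma~\ref{lem:rackoff}(a) gives a $G$-run of length at most
$2b_d^d$ from a large marking $z'$ to $y$. Any two paths from $q$ to $y|_I$ have
the same displacement modulo $L_G$, as we see by appending a common path back to
$q$. Hence $z'\in x+L_G$. By~\eqref{eq:gap}, the truncation $z$ of $z'$ at
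$\beta$ is large and enables the same transition sequence. The pair $(z,y-z')$
satisfies~\eqref{eq:lead}.

\smallskip
These descriptions give an explicit formula for $\Gamma_G$. Its format uses the
forms of $\Forms$ on $x$ and on $y$, at most $2d\leq k$ forms in $y-x$, and the
single modulus $\mu\delta$. All numbers have $O(h+d\log\beta)$ bits. Evaluating
the formula by enumerating the four sets gives the second item.
\end{proof}

\begin{theorem}[Small Witnesses]
\label{th:small}
There is an absolute constant $c$ such that the following holds with
$\kappa\defeq k^{cd}(h+\lceil\log M\rceil)$. Some marking of $B$ cannot reach
$A$ if and only if there are a canonical unfolding $G$ and a marking $x$ of bit
size at most $\kappa$ such that $\Gamma_G(x,y)$ holds for all $y$ of bit size at
most $2\kappa$.
\end{theorem}

\begin{proof}
By Theorems~\ref{th:sound} and~\ref{th:complete}, the first condition is
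equivalent to the existence of a witness for a canonical unfolding $G$. We have
$\log\beta=(20d^2)^{d+1}\log M$ and $k\geq2d$. So the number $h'$ of
Lemma~\ref{lem:encode} is $k^{O(d)}(h+\log M)$.

Apply Lemma~\ref{lem:proj}(1) to the complement of $\Gamma_G$. It shows that the
set of witnesses for $G$ has a format whose numbers have $k^{O(d)}h'$ bits. If
this set is nonempty, then Lemma~\ref{lem:proj}(2), used with no free variable,
gives an element of bit size at most $\kappa$. Finally, if $x$ has bit size at
most $\kappa$ and $\Gamma_G(x,y)$ fails for some $y$, then it fails for some $y$
of bit size $\kappa+O(d^2h')\leq2\kappa$, again by Lemma~\ref{lem:proj}(2).
\end{proof}

\section{Complexity}
\label{sec:complexity}

We first solve the exactness question. For a formula $X(p,x)$, where $p$ is a
vector of parameters and $x$ a marking, we write $X_p\defeq\{x\mid X(p,x)\}$.

\begin{theorem}[Exactness is Presburger-Definable]
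\label{th:exact}
Let $N$ be a net, and let $X(p,x)$ and $Y(p,x)$ be Presburger formulas.
\begin{enumerate}
\item The set $\{p\mid R(N,X_p)=Y_p\}$ is defined by a Presburger formula that
can be computed in elementary time.
\item In each of the regimes (F), (B) and (U), deciding whether $R(N,X_p)=Y_p$
for all $p$ belongs to the class of the regime.
\end{enumerate}
\end{theorem}

\begin{proof}
By adding a dummy parameter, we may assume that there is at least one. Let
$\mathit{Ind}(p)$ be the Presburger formula stating that $X_p\subseteq Y_p$ and
that $Y_p$ is closed under the steps of $N$. This condition is necessary for
equality. Let $N'$ be obtained from $N$ by exchanging $\pre$ and $\post$, and
adding an isolated place for each parameter. Put
\[
 A\defeq\{(p,x)\mid\mathit{Ind}(p)\land X(p,x)\},\qquad
 B\defeq\{(p,x)\mid\mathit{Ind}(p)\land Y(p,x)\}.
\]
Then $A\subseteq B$, and $B$ is backward closed in $N'$. Compute a common format
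for these two sets.

If $\mathit{Ind}(p)$ holds, then $R(N,X_p)\neq Y_p$ exactly when some marking
$(p,x)\in B$ cannot reach $A$ in $N'$. All displacements vanish on the parameter
places. So, by Theorems~\ref{th:sound} and~\ref{th:complete}, this happens
exactly when some canonical unfolding has a witness with the same parameter $p$.
The set in the first item is therefore defined by
\[
 \mathit{Ind}(p)\land\bigwedge_{G\text{ canonical}}
 \neg\,\exists x\,\forall y\st\Gamma_G((p,x),y),
\]
which can be computed in elementary time by Lemma~\ref{lem:encode}(1).

For the second item, we first check $\forall p\st\mathit{Ind}(p)$ using
Corollary~\ref{cor:eval}. If this holds, then $A$ and $B$ are defined by $X$ and
$Y$, and we test the condition of Theorem~\ref{th:small}. In every regime, the
quantities $k$, $h$, $\nu$ and $\kappa$ are moderate. In (F) and (B), we
enumerate the triples $(I,q,v)$ and the two markings, answer the membership
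queries by Corollary~\ref{cor:eval}, and apply Lemma~\ref{lem:encode}(2). This
takes moderate space.

In (U), the threshold $\beta$ depends on the format only through its
coefficients, which have $2^{O(n)}$ bits. Hence $\nu\leq2^{n^{O(1)}}$, and the
test of Lemma~\ref{lem:encode}(2) takes moderate time. An alternating machine
chooses $(I,q,v)$ and the first marking existentially, and the second marking
universally. It then guesses the answers to the $|T|+2$ membership queries, and
branches universally to verify each answer and to run the test. It makes
polynomially many alternations, and the class is closed under complement.
\end{proof}

We can now state our main result.

\begin{theorem}[Complexity of Checking Parametric $E$-Equivalence]
\label{th:main}
The problem of deciding whether $(N_1,C_1)\approxeq_E(N_2,C_2)$, with numbers in
binary, is:
\begin{enumerate}
\item PSPACE-complete, for every fixed bound on the number of quantified
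variables and every fixed bound, at least five, on the total number of places;
\item EXPSPACE-complete, for every fixed bound on the number of quantifier
blocks;
\item complete for $\mathrm{STA}(*,2^{2^{n^{O(1)}}},n^{O(1)})$ for arbitrary
formulas, hence polynomial-time equivalent to the truth of Presburger sentences.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Upper bounds.} We use Proposition~\ref{prop:core}. Requirement (Exact)
is an instance of Theorem~\ref{th:exact}(2), for the net formed by the silent
transitions of $N_i$, with
\[
 X(p,x)\defeq C_i(p)\land x=p,\qquad Y(p,x)\defeq C_i(p)\land D_i(p,x).
\]
The other requirements are linearly many Presburger sentences, which we decide
by Corollary~\ref{cor:eval}. Each formula involved is made of a bounded number
of copies of $C_1$, $C_2$, $E$ and step formulas, with a bounded number of
quantifications over markings. Its prenex form thus stays in the same regime.

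\smallskip
\noindent\textbf{Lower bounds.} The coverability problem asks whether a net $N$
can reach, from $m_0$, a marking greater than or equal to $m_f$. Given an
instance, build $N_1$ by adding to $N$ a place $o$ and the following
transitions. One consumes $m_f$ and puts a token in $o$. One removes a token
from $o$. The others require a token in $o$, which they return, and either add a
token to some place (possibly $o$) or remove a token from some place of $N$. All
transitions of $N_1$ are silent.

If $m_f$ is coverable, every marking of $N_1$ is reachable from $(m_0,0)$.
Otherwise, $o$ is never marked. Let $C_1\defeq\{(m_0,0)\}$, let $N_2$ have no
place and no transition, and let $C_2$ and $E$ be true. The only nontrivial
condition in Definition~\ref{def:equiv} is (S3) from $N_2$ to $N_1$, which says
that every marking of $N_1$ is reachable. So the equivalence holds exactly when
$m_f$ is coverable. Coverability is EXPSPACE-hard~\cite{lipton}, which proves
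item~2.

For item~1, it remains to recall that coverability is PSPACE-hard with four
places. Reachability is PSPACE-hard for one-counter automata whose counter is
confined to an interval $[0,K]$, with numbers in binary~\cite{fj}. Encode state
$i\in\{0,\dots,s\}$ and counter value $c$ by the marking $(i,s-i,c,K-c)$.
Consider a move from $i$ to $i'$ that adds $u$ and can be taken exactly when
$c_1\leq c\leq c_2$. It becomes a transition that consumes $(i,s-i,c_1,K-c_2)$
and produces $(i',s-i',c_1+u,K-c_2-u)$. Distinct encodings are incomparable, so
covering one is the same as reaching it.

For item~3, take two empty nets, true constraints, and a sentence $E$. The
equivalence holds exactly when $E$ is true.
\end{proof}

Proposition~\ref{prop:core} and Theorem~\ref{th:exact}(1) also apply to rules
that contain unknown constants.

\begin{corollary}[Valid Instances of a Rule]
If $C_1$, $C_2$ and $E$ have additional free variables, the set of their values
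for which $(N_1,C_1)\approxeq_E(N_2,C_2)$ holds is effectively
Presburger-definable.
\end{corollary}

The proof of Proposition~\ref{prop:core} uses both directions of the equivalence
to identify the silent reachability relation. This cannot be avoided.

\begin{proposition}[One-Way Abstraction is Undecidable]
\label{prop:oneway}
It is undecidable whether $(N_1,C_1)\preceq_E(N_2,C_2)$, even for
quantifier-free formulas and nets whose transitions are all silent.
\end{proposition}

\begin{proof}
The inclusion $R(N,m_1)\subseteq R(N_2,m_2)$, for nets with the same number of
places, is undecidable~\cite{hack}. Build $N_1$ from $N$ by adding a place $o$,
from which every transition takes a token and returns it, and one more
transition that removes a token from $o$. Make all transitions of $N_1$ and
$N_2$ silent, so that coherence is trivial. Put $C_1\defeq\{(m_1,1)\}$,
$C_2\defeq\{m_2\}$, and
\[
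 E((x,o),y)\defeq(y=m_2)\lor(o=0\land y=x).
\]
Condition (S1) is clear. Condition (S2) holds because no step is possible when
$o=0$. Condition (S3) is the given inclusion.
\end{proof}

\section{Inferring coherency constraints}
\label{sec:inference}

We now remove the constraints from the input. An instance of the \emph{inference
problem} consists of nets $N_1,N_2$, a Presburger relation $E$, and Presburger
sets of initial markings $\Init_1,\Init_2$. A \emph{solution} is a pair of sets
$C_1\supseteq\Init_1$ and $C_2\supseteq\Init_2$ such that
$(N_1,C_1)\approxeq_E(N_2,C_2)$. We do not require solutions to be
Presburger-definable, and we will see that this makes no difference to their
existence.

We view $E$ as a bipartite graph between the markings of the two nets. An
\emph{$a$-successor} of a set of markings is a marking obtained from one of its
elements by a single step labeled $a\in\Sigma$.

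\begin{definition}[Blocks and Roots]
A \emph{block} is a connected component $\Blk=(X,Y)$ of the graph $E$ such that
$X\times Y\subseteq E$, and such that $X=R_\tau(N_1,x)$ and $Y=R_\tau(N_2,y)$
for some markings $x,y$. Any such $x$ or $y$ is a \emph{root} of the block.

Given another block $\Blk'=(X',Y')$, possibly equal to $\Blk$, we write
$\Blk\trans{a}\Blk'$ if some root in $X'$ is an $a$-successor of $X$ and some
root in $Y'$ is an $a$-successor of $Y$. The block $\Blk$ is \emph{good} if, for
every $a\in\Sigma$, each $a$-successor of $X$ or of $Y$ lies in a block $\Blk'$
with $\Blk\trans{a}\Blk'$. We denote by $\Good$ the set of markings of $N_1$
that lie in a good block.
\end{definition}

For example, rule \textsc{(concat)} of~\cite{adl} has a silent transition from
$y_1$ to $y_2$, and the relation $x=y_1+y_2$. There is one block for each value
of $x$, and its only root in $N_1$ has all its tokens in $y_1$. We recover the
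constraint $y_2=0$ that is supplied by hand in~\cite{adl}. In general, the
definition of a root involves silent reachability, and this is where
Theorem~\ref{th:exact} is needed.

\begin{lemma}[Roots are Presburger-Definable]
\label{lem:roots}
Presburger formulas for the sets of roots in each net, and for $\Good$, can be
computed in elementary time.
\end{lemma}

\begin{proof}
Given markings $x,y$, put $X\defeq\{x'\mid E(x',y)\}$ and
$Y\defeq\{y'\mid E(x,y')\}$. Then $x$ and $y$ are roots of a common block
exactly when:
\begin{itemize}
\item $E(x,y)$ holds, every element of $X$ has neighborhood $Y$, and every
element of $Y$ has neighborhood $X$;
\item $R_\tau(N_1,x)=X$ and $R_\tau(N_2,y)=Y$.
\end{itemize}
The first condition is a Presburger formula. So is the second, by
Theorem~\ref{th:exact}(1) with parameter $(x,y)$. We can now quantify over
blocks by quantifying over pairs of roots. The relations $\trans{a}$ between
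blocks and the set $\Good$ then have first-order definitions.
\end{proof}

We use the invariant theorem of Leroux~\cite{invariants} (see
also~\cite[Sect.~9]{homespace}). It states that, if $X$ and $Y$ are Presburger
sets with $R(N,X)\subseteq Y$, then there is a Presburger set between $X$ and
$Y$ that is closed under the steps of $N$. Such a set can be found by
enumerating formulas. Let $\Init$ be the union of $\Init_1$ and of
$\{x\mid\exists y\in\Init_2\st E(x,y)\}$.

\begin{lemma}[Existence of a Solution]
\label{lem:solution}
An instance has a solution if and only if the following three conditions hold:
\begin{enumerate}
\item[(i)] condition (S2) holds in both directions;
\item[(ii)] all the markings of $\Init_1$ and $\Init_2$ are roots;
\item[(iii)] $R(N_1,\Init)\subseteq\Good$.
\end{enumerate}
In this case, a Presburger-definable solution can be computed.
\end{lemma}

\begin{proof}
\textbf{Necessity.} Let $(C_1,C_2)$ be a solution. Condition (i) is part of the
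equivalence. Take $x\in C_1$ and $y\in C_2$ with $E(x,y)$, and put
$X\defeq R_\tau(N_1,x)$ and $Y\defeq R_\tau(N_2,y)$. By (S2), we have
$X\times Y\subseteq E$. By (S3) with $\sigma=\epsilon$, the neighbors of $X$ lie
in $Y$ and those of $Y$ lie in $X$. So $\Blk=(X,Y)$ is a block. By (S1), every
element of $C_1$ or $C_2$ is a root of such a block. This gives (ii).

We show that $\Blk$ is good. Let $x'$ be an $a$-successor of $X$. Coherence
gives an $a$-successor $x''\in C_1$ of $X$ with $x''\wtrans{\epsilon}x'$. Thus
$x''$ is a root of a block $\Blk'=(X',Y')$ that contains $x'$. Pick $y'\in Y'$.
By (S3), we have $y\wtrans{a}y'$. Coherence of $N_2$ then gives an $a$-successor
$y''\in C_2$ of $Y$ with $y''\wtrans{\epsilon}y'$. This marking is a root of a
block containing $y'$, which must be $\Blk'$. Hence $\Blk\trans{a}\Blk'$. The
successors of $Y$ are treated symmetrically.

It follows that $\Init\subseteq R_\tau(N_1,C_1)\subseteq\Good$. Coherence
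implies $R(N_1,C_1)=R_\tau(N_1,C_1)$, which gives (iii).

\smallskip
\noindent\textbf{Sufficiency.} By (iii), Lemma~\ref{lem:roots} and the invariant
theorem, we can compute a Presburger set $\Inv$, closed under the steps of
$N_1$, with $\Init\subseteq\Inv\subseteq\Good$. Let $\mathcal{F}$ be the family
of blocks $(X,Y)$ with $X\subseteq\Inv$. These blocks are good. A block belongs
to $\mathcal{F}$ as soon as one of its roots lies in $\Inv$, so $\mathcal{F}$ is
closed under the relations $\trans{a}$.

Let $C_i$ be the set of roots, in $N_i$, of the blocks of $\mathcal{F}$. These
sets are effectively Presburger-definable. They contain $\Init_i$, by (ii) and
the definition of $\Init$. Condition (S1) holds because a block has roots on
both sides, and (S2) holds by (i). If $x\in C_i$ and $x\ftrans{a}x'$, the
goodness of the block of $x$ gives a root $x''\in C_i$ with
$x\ftrans{a}x''\wtrans{\epsilon}x'$. This is one-label coherence.

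For (S3), let $x\in C_1$ and $y\in C_2$ satisfy $E(x,y)$. They are roots of the
same block $\Blk\in\mathcal{F}$. Suppose that $x\wtrans{\sigma}x'$ and
$E(x',y')$. If $\sigma=\epsilon$, then $x'$ and $y'$ lie in $\Blk$, so
$y\wtrans{\epsilon}y'$. If $\sigma=a$, then $x'$ and $y'$ lie in a block $\Blk'$
with $\Blk\trans{a}\Blk'$, since $\Blk$ is good and blocks are closed under
silent steps. Hence $y\ftrans{a}y''\wtrans{\epsilon}y'$ for a root $y''$ of
$\Blk'$. The other direction is symmetric, and we conclude by
Lemma~\ref{lem:one}.
\end{proof}

\begin{theorem}[Inferring Coherency Constraints is Decidable]
\label{th:inference}
Given nets $N_1,N_2$ and Presburger formulas $E,\Init_1,\Init_2$, deciding
whether the inference problem has a solution is Ackermann-complete. If there is
a solution, then there is a Presburger-definable one, and it can be computed.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:roots}, conditions (i) and (ii) of Lemma~\ref{lem:solution}
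are decidable in elementary time. We can also compute, in elementary time,
semilinear presentations of $\Init$ and of the complement of $\Good$. Condition
(iii) states that the second set is not reachable from the first. This reduces
to ordinary reachability~\cite[Remark~3.1]{homespace}, which is decidable in
Ackermannian time~\cite{ls}. The last statement of the theorem is part of
Lemma~\ref{lem:solution}.

For hardness, take a net $N$ and markings $m_0,m_f$. Let $N_1$ and $N_2$ be
disjoint copies of $N$ in which each transition is labeled by its own name. Put
$\Init_1=\Init_2\defeq\{m_0\}$ and $E(x,y)\defeq(x=y\land x\neq m_f)$. The
blocks are the pairs $(\{x\},\{x\})$ with $x\neq m_f$. Such a block is good
exactly when no step leads from $x$ to $m_f$. By Lemma~\ref{lem:solution}, there
is a solution if and only if $m_f$ is not reachable from $m_0$, and this problem
is Ackermann-hard~\cite{co,leroux21}.
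\end{proof}

\section{Conclusion}

Checking a parametric polyhedral equivalence is much easier than Petri net
reachability. When the number of quantifier blocks is fixed, it has the same
complexity as coverability. The Ackermannian cost appears when the coherency
constraints must be found, and that problem is still decidable. Both facts rest
on the Presburger definability of exactness.

Our thresholds were chosen to keep the proofs simple, and we have not
implemented the procedure. A search for small witnesses could complement the
acceleration method of~\cite{adl}, which may fail to terminate on invalid rules.
Another natural question is whether the predicate $E$ can also be inferred.

\end{document}
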